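# Quadratic convergence with $n-\sqrt{2n}+O(1)$ simultaneous evaluations: a modified secant method and a matching deterministic lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-difference Newton method obtains quadratic convergence from $n+1$ simultaneous gradient evaluations per iteration. We determine how many are necessary, up to an absolute additive constant. We consider deterministic methods in exact arithmetic and strongly convex $C^4$ functions with bounded derivatives of orders two to four. The least number of simultaneous evaluations per iteration that gives local quadratic convergence is $n-\sqrt{2n}+O(1)$, whether or not function values accompany the gradients. It is attained by a method based on a modified secant equation. A bounded number of evaluations below this threshold, no such method has order above $1.98$. For analytic functions, the largest possible saving over $n+1$ is still of order $\sqrt n$.

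**Keywords:** Modified secant equation, Discrete Newton method, Quadratic convergence, Parallel evaluation, Lower bounds.

**AMS Subject Classification:** 90C53, 90C30, 65K05, 65Y20.

## 1 Introduction

Consider the unconstrained problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $n\ge2$, and $f$ and $g=\nabla f$ can be evaluated but the Hessian cannot. For an old point $x'$ and a new point $x$, put

$$s=x-x',\qquad y=g(x)-g(x'),\qquad \theta=6\big(f(x')-f(x)\big)+3\big(g(x')+g(x)\big)^Ts. \tag{2}$$

Quasi-Newton methods impose $Bs=y$ on an approximation $B$ of $\nabla^2f(x)$. Zhang, Deng and Chen [14] and Zhang and Xu [15] modified this equation so that

$$s^TBs=s^Ty+\theta, \tag{3}$$

which gains one order of accuracy in the curvature along $s$. Yabe and Takano [13] brought the correction into conjugate gradient methods. Faramarzi and Amini [5] combined it with the Dai–Kou method [3], proved global convergence and reported favorable experiments. This line of work rests on the expectation that better curvature information, drawn from function values, reduces the work needed for fast convergence.

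We examine this expectation for Newton's rate. The discrete Newton method converges quadratically with $n+1$ gradients per iteration [4]. Fewer suffice when the Hessian has suitable sparsity [9]. For general Hessians, Byrd, Schnabel and Shultz [2] evaluate part of the finite-difference Hessian in parallel and obtain superlinear convergence. Rates of sequential quasi-Newton methods are studied in [6], and limitations of BFGS in [7, 12]. In one variable, cubic Hermite interpolation, which underlies (3), has order two with one evaluation of $(f,g)$ per step [10]. Bounds on the order of all univariate iterations are given in [1] and, for parallel iterations, in [11]. To our knowledge, the least number of evaluations per iteration for quadratic convergence in $n$ variables has not been determined.

Let $\mathcal F$ be the class of $f\in C^4(\mathbb R^n)$ for which there are positive constants $\mu,L,M$ with

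$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad \|D^3f(x)\|\le M,\qquad \|D^4f(x)\|\le M\qquad\text{for all }x. \tag{4}$$

We write $x^*$ for the minimizer. A *$P$-point method* starts from $x_0$. At iteration $k$ it selects an estimate $x_k$ and a set $X_k$ of at most $P$ points. It then receives $g$, or both $f$ and $g$, on $X_k$. The selections are arbitrary deterministic functions of all earlier data, with no limit on memory or arithmetic. The points of one iteration are chosen simultaneously, since otherwise an order could be raised just by grouping steps.

The method has *order at least $t$* if for all $\mu,L,M$ there is a radius $\rho>0$ such that (4) and $\|x_0-x^*\|\le\rho$ imply $\|x_k-x^*\|\le Ce^{-ct^k}$. Here $C,c>0$ may depend on $f$ and $x_0$. Let $P_F(n)$ and $P_G(n)$ be the least $P$ for which order two is possible with and without function values, respectively. Our main result is

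$$n-\sqrt{2n}-1100\;<\;P_F(n)\;\le\;P_G(n)\;<\;n-\sqrt{2n}+5. \tag{5}$$

Thus modified secant equations save about $\sqrt{2n}$ evaluations per iteration, and this is optimal. Function values account for at most a bounded part of the saving. We also prove that:

- the order is at most $1.98$ if $P\le n-\sqrt{2n}-1100$;
- the same bound holds on the analytic members of $\mathcal F$ if $P\le n-5\sqrt n-1100$;
- the order on $\mathcal F$ is at most $2+o(1)$ if $P=o(n^2)$.

The lower bounds follow the classical resisting-oracle principle [1, 8]. Section 2 describes the algorithm and Section 3 proves its convergence. Section 4 contains the lower bounds, and Section 5 concludes.

## 2 New algorithm

Differences among $P=n+1-q$ points give the action of the Hessian on $n-q$ directions. By symmetry, only a $q\times q$ block remains unknown. We recover it from the points of the previous iteration. These points are farther from the solution, so we need the following relations of higher accuracy. The first is due to [14, 15]. The second is the trapezoidal rule and involves no function values.

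**Lemma 1.** *If (4) holds, then the quantities in (2) satisfy*

$$|s^T\nabla^2f(x)s-s^Ty-\theta|\le M\|s\|^4,\qquad \|\nabla^2f(x)s-2y+\nabla^2f(x')s\|\le M\|s\|^3.$$

*Proof.* Let $\psi(t)=f(x-ts)$. Then $s^Ty+\theta=6(\psi(1)-\psi(0))-4\psi'(0)-2\psi'(1)$, which equals $\psi''(0)$ when $\psi$ is a cubic. The Taylor remainder contributes at most $(6/24+2/6)M\|s\|^4$. The second estimate follows from the trapezoidal rule applied to $y=\int_0^1\nabla^2f(x'+ts)s\,dt$. $\square$

A *stencil* consists of centres $c_1,\dots,c_m\in\mathbb R^n$ and directions $v_1,\dots,v_{P-m}\in\mathbb R^n$, where $v_j$ is attached to the centre with index $i(j)$. For $q\ge1$ there are two variants.

- **Variant F** uses function values and requires $q(q+3)\le2n+2$. Here $m=P$, so $m\ge q(q+1)/2$.
- **Variant G** uses only gradients and requires $q(q+5)\le2n+2$. Here $m=q$, and centre $i$ carries at least $q-i+1$ directions. This is possible because $P-q\ge q(q+1)/2$.

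Two fixed stencils are used alternately, and $c_{k,i},v_{k,j}$ denote the one used at iteration $k$. Given a radius $h_k$, the evaluation points are

$$z_{k,i}=x_k+h_kc_{k,i}\qquad\text{and}\qquad z_{k,i(j)}+h_k^2v_{k,j}. \tag{6}$$

Put $w_{k,j}=\big(g(z_{k,i(j)}+h_k^2v_{k,j})-g(z_{k,i(j)})\big)/h_k^2$. The current points give $n-q$ ordinary secant equations:

$$B(c_{k,i}-c_{k,1})=\frac{g(z_{k,i})-g(z_{k,1})}{h_k}\quad(2\le i\le m),\qquad Bv_{k,j}=w_{k,j}\quad(1\le j\le P-m). \tag{7}$$

Define $s_i,y_i,\theta_i$ by (2) with $x=z_{k,1}$ and $x'=z_{k-1,i}$, and let $\hat s_i=s_i/h_{k-1}$. The modified secant equations are

$$\begin{aligned}
\text{Variant F:}&\quad \hat s_i^TB\hat s_i=\frac{s_i^Ty_i+\theta_i}{h_{k-1}^2}&&(1\le i\le m),\\
\text{Variant G:}&\quad v_{k-1,j}^TB\hat s_{i(j)}=\frac{2v_{k-1,j}^Ty_{i(j)}-w_{k-1,j}^Ts_{i(j)}}{h_{k-1}}&&(1\le j\le P-m).
\end{aligned} \tag{8}$$

Replace each $\hat s_i$ by $-c_{k-1,i}$ in the left sides of (7)–(8). We call the pair of stencils *poised* if the resulting linear map on symmetric matrices is injective for both parities of $k$.

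**Lemma 2.** *In either variant, almost every pair of stencils is poised.*

*Proof.* For a fixed parity, injectivity means that some maximal minor is nonzero. The minors are polynomials in the coordinates of the stencils, so one example for each parity suffices.

Let the $n-q$ vectors multiplying $B$ in (7) be $e_1,\dots,e_{n-q}$. A symmetric matrix annihilating them is supported on its last $q\times q$ block. Write $e_i'=e_{n-q+i}$. In Variant F, let the old centres include all $e_i'+e_l'$ with $i\le l$. In Variant G, let the old centre $i$ be $e_i'$, and let its directions include $e_i',\dots,e_q'$. In both cases the remaining homogeneous equations force the block to vanish. $\square$

**Algorithm 1**

**Input.** A point $x_0$ and a poised pair of stencils. Evaluate $g(x_0)$ in a preliminary iteration, and stop if it is zero. Put $\delta=\|g(x_0)\|^{1/4}$, $h_0=\delta^2$ and $k=0$.

**Step 1.** Evaluate $g$, and in Variant F also $f$, at the points (6).

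**Step 2.** If $k=0$, put $x_1=x_0$. Otherwise let $B_k$ be the symmetric least-squares solution of (7)–(8), and put $x_{k+1}=z_{k,1}-B_k^{-1}g(z_{k,1})$.

**Step 3.** Put $h_{k+1}=h_k^2/\delta$, increase $k$ by one and return to Step 1.

## 3 Local convergence properties

**Assumption 1**

(A1) The function $f\in C^4(\mathbb R^n)$ satisfies (4).

(A2) The pair of stencils is poised.

**Theorem 1.** *Under Assumption 1 there is $\rho>0$, depending only on $\mu,L,M$ and the stencils, with the following property. If $0<\|x_0-x^*\|\le\rho$, then $\delta<1$, either variant of Algorithm 1 is well defined, and*

$$\|x_k-x^*\|\le\delta^{1/2}h_k=\delta^{3/2+2^k}\qquad\text{for all }k\ge0. \tag{9}$$

*Proof.* The constants in $O(\cdot)$ depend only on $\mu,L,M$ and the stencils. Since $\delta^4\le L\rho$, we may take $\delta$ as small as needed. We have $h_k=\delta^{1+2^k}$, and so $h_{k+1}\le\delta h_k$. For $k=0,1$, the bound (9) follows from $\|x_0-x^*\|\le\delta^4/\mu$.

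Suppose that (9) holds at $k-1$ and $k$, where $k\ge1$. Then

$$\hat s_i=-c_{k-1,i}+\frac{x_k-x_{k-1}+h_kc_{k,1}}{h_{k-1}}=-c_{k-1,i}+O(\delta^{1/2}).$$

By (A2), the smallest singular value of the system (7)–(8) is therefore bounded below independently of $k$ and $\delta$.

Substitute $H=\nabla^2f(z_{k,1})$ into this system. The residuals in (7) are $O(h_k)$. Moreover,

$$w_{k-1,j}=\nabla^2f(z_{k-1,i(j)})v_{k-1,j}+O(h_{k-1}^2).$$

Lemma 1 and the symmetry of the Hessian now show that the residuals in (8) are $O(h_{k-1}^2)=O(\delta h_k)$. Hence $\|B_k-H\|=O(h_k)$, and $B_k\succeq\mu I/2$.

Finally, $\|z_{k,1}-x^*\|=O(h_k)$ and $g(z_{k,1})=H(z_{k,1}-x^*)+O(h_k^2)$. Consequently

$$x_{k+1}-x^*=B_k^{-1}\big(B_k(z_{k,1}-x^*)-g(z_{k,1})\big)=O(h_k^2)=O(\delta h_{k+1}),$$

which gives (9) at $k+1$ for small $\delta$. $\square$

If both first centres are nonzero and $\delta$ is small, then $\|z_{k,1}-x^*\|$ lies between constant multiples of $h_k$. The points $z_{k,1}$ then converge Q-quadratically.

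The largest $q$ allowed in Variant G satisfies $(q+1)(q+6)>2n+2$, so $q>\sqrt{2n}-7/2$. This proves the upper bound in (5). Table 1 lists the counts given by the largest admissible $q$.

**Table 1.** Evaluation points per iteration.

| $n$ | 2 | 4 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Discrete Newton | 3 | 5 | 11 | 101 | 1001 |
| Variant G | 2 | 4 | 9 | 90 | 959 |
| Variant F | 2 | 3 | 8 | 89 | 958 |

## 4 Lower bounds

We build a difficult function by adding perturbations that leave all earlier answers unchanged. Cubic forms keep the minimizer uncertain in many directions, at roughly the square of the previous uncertainty. Below the threshold, a second family of perturbations creates a much larger uncertainty in a few directions. A cubic form then spreads this gain to half of all directions. Repeating the process every four iterations forces the order below two.

### 4.1 Preliminary lemmas

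Spaces of matrices and tensors carry the Frobenius norm. Suppose that a linear map into $\mathbb R^n$ has at least $d$ singular values $\ge\sigma$. We use three standard facts.

- There is a $d$-dimensional subspace whose unit vectors have preimages of norm at most $1/\sigma$.
- A perturbation of operator norm $\tau$ leaves at least $d$ singular values $\ge\sigma-\tau$.
- Restriction to a subspace of codimension $j$ leaves at least $d-j$ singular values $\ge\sigma$.

**Lemma 3.** *Let $v_1,\dots,v_d$ and $u_1,\dots,u_b$ be two orthonormal systems in $\mathbb R^n$.*

*(a) Let $\mathcal T$ have codimension at most $N$ in the symmetric tensors of order three. For some $i,j$, the map $T\mapsto T(v_i,u_j,\cdot)$ on $\mathcal T$ has at least $n-7N/(db)$ singular values $\ge1/7$.*

*(b) Let $\mathcal E$ have codimension at most $N$ in the symmetric matrices. For some $j$, the map $E\mapsto Eu_j$ on $\mathcal E$ has at least $n-4N/b$ singular values $\ge1/2$.*

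*(c) Let $D\ge1$ be an integer and let $W\subset\mathbb R^n$ be a subspace with $\dim W\ge\sqrt{2N}+2D$. Let $\mathcal E$ have codimension at most $N$ in the symmetric matrices with range in $W$. For some unit $u\in W$, the map $E\mapsto Eu$ on $\mathcal E$ has at least $D$ singular values $\ge n^{-1/2}$.*

*Proof.* (a) Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\mathcal T$ within the symmetric tensors. Then $\sum_{i,j,l}\|\Pi(v_i\otimes u_j\otimes e_l)\|^2\le N$. For some $i,j$, the quadratic form $w\mapsto\|\Pi(v_i\otimes u_j\otimes w)\|^2$ therefore has trace at most $N/(db)$. It is at most $\|w\|^2/7$ on a subspace of dimension at least $n-7N/(db)$.

If three unit vectors have pairwise inner products $\alpha,\beta,\gamma$, their symmetrized tensor product has squared norm

$$(1+\alpha^2+\beta^2+\gamma^2+2\alpha\beta\gamma)/6\ge1/6.$$

The adjoint of our map sends $w$ to the projection of $v_i\otimes u_j\otimes w$ onto $\mathcal T$. For unit $w$ in the subspace above, this projection has squared norm at least $1/6-1/7>1/49$.

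(b) The same argument applies with threshold $1/4$, because the symmetrized product of two unit vectors has squared norm at least $1/2$.

(c) With $p=\dim W$, we have $\dim\mathcal E\ge p^2/2-N\ge pD$. As $u$ runs through an orthonormal basis of $W$, the squared Frobenius norms of the maps $E\mapsto Eu$ sum to $\dim\mathcal E$. One of these maps thus has singular values $\sigma_1\ge\sigma_2\ge\cdots$ with $\sum\sigma_l^2\ge D$. Since $\sigma_1\le1$, we get $D-1+n\sigma_D^2\ge D$. $\square$

Fix a method and a starting point $x_0$, and put

$$D=364,\qquad \eta=\frac1{500n},\qquad \kappa=\frac{\eta^4}{8}.$$

Congruences below are modulo four. For a small $r_0>0$, define

$$a_k=\begin{cases}r_k^{0.87},&k\equiv3,\\ r_k,&\text{otherwise},\end{cases}\qquad r_{k+1}=a_kr_k^{1.01}, \tag{10}$$

and let $r_j=1$ for $j<0$. In one step, $\ln(1/r_k)$ is multiplied by $1.88$ if $k\equiv3$ and by $2.01$ otherwise. In four steps it is multiplied by $\lambda=1.88\cdot2.01^3<1.98^4$. We also have

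$$a_{k+1}\le r_k^{1.7},\qquad \prod_{j\le k-12}r_j^4\ge r_k^{0.0025},\qquad a_{k+1}\le r_{k-2}\,r_{k-1}\,r_k^{1.0036}\ \text{ if }k\equiv2. \tag{11}$$

The second inequality holds because $4(1.88/0.88)\lambda^{-3}<0.0025$. The third holds because $0.87\cdot2.01^3>1+2.01+1.0036\cdot2.01^2$.

From now on, constants in $O(\cdot)$ do not depend on $k$ or $r_0$. The $r_k$ decrease doubly exponentially, so one sufficiently small $r_0$ meets the smallness requirements below for all $k$ at once.

The construction starts from $f_0(x)=\frac12\|x-x_0\|^2$. Stage $k$ begins with a function $f_k$ with minimizer $\xi_k$. Its values and gradients on $X_0,\dots,X_{k-1}$ determine $X_k$ and $x_k$. Put $Y_k=X_k\cup\{x_k\}$.

Let $\|\varphi\|_4$ be the largest supremum norm of the derivatives of $\varphi$ of orders zero to four. Call $\varphi\in C^4$ *$k$-hidden* if $\varphi$ and $\nabla\varphi$ vanish on $X_0\cup\dots\cup X_{k-1}$ and $\|\varphi\|_4\le2^{-k}\eta/12$. Stage $k$ will add at most three $k$-hidden functions. Hence every objective in the construction has its Hessian within $\eta/2$ of $I$.

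At stage $k$, call a subspace $U$ *free at scale $r$* if every unit $u\in U$ has a $k$-hidden $\varphi_u$ with

$$\|\nabla\varphi_u(x)+ru\|\le\eta r\qquad\text{whenever }\|x-\xi_k\|\le2a_k. \tag{12}$$

For $0<t\le1$, to *move by $tru$* means to add $t\varphi_u$ to the current objective.

**Lemma 4.** *If the current minimizer $\xi$ satisfies $\|\xi-\xi_k\|\le2a_k$, then the minimizer $\xi'$ after a move by $tru$ satisfies $\|\xi'-\xi-tru\|\le3\eta tr$.*

*Proof.* We have $\xi'-\xi=-t\bar H^{-1}\nabla\varphi_u(\xi)$, where $\bar H$ is the average of the new Hessian on the segment from $\xi$ to $\xi'$. Now use $\|\bar H^{-1}-I\|\le\eta$ and (12). $\square$

### 4.2 The threshold

**Theorem 2.** *Let $P\le n-\sqrt{2n}-1100$. For every $P$-point method using function values and gradients, every $x_0$ and every $\epsilon>0$, there are $f\in\mathcal F$, with $\mu=1/2$, $L=2$, $M=1$, and a constant $C$ such that $\|x_0-x^*\|\le\epsilon$ and*

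$$\|x_k-x^*\|\ge\exp(-C\cdot1.98^k)\qquad\text{for all }k\ge0.$$

*Proof.* Note that $n>1100$. We maintain the following properties at the start of stage $k$.

(H1) A subspace $U_k$ with $\dim U_k\ge n/2$ is free at scale $r_k$. If $k\not\equiv0$, then $\dim U_k\ge n-D$.

(H2) If $k\equiv3$, a subspace $V_k$ of dimension $D$ is free at scale $a_k$. For other $k$ we put $V_k=U_k$.

(H3) For $j<k$, we have $\|\xi_{j+1}-\xi_j\|\le2a_j$ and $\operatorname{dist}(\xi_{j+1},Y_j)>\kappa r_j$.

By the first inequality in (11), property (H3) implies

$$\|\xi_k-\xi_{j+1}\|\le\kappa r_j/2,\qquad \operatorname{dist}(\xi_k,Y_j)\ge\kappa r_j/2\qquad(j<k). \tag{13}$$

Fix a smooth function $\chi$ that is supported in the open unit ball and equals one on the ball of radius $1/2$. At stage zero, $U_0=\mathbb R^n$ is free, with $\varphi_u(x)=-r_0u^T(x-x_0)\chi(x-x_0)$. Stage $k$ has three parts.

**Part 1: a preparatory move, made if $k\equiv1$ or $k\equiv2$.** Let

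$$W=\{u\in U_k:\ u^T(x-\xi_k)=0\text{ for all }x\in X_k\}.$$

Then $\dim W\ge n-D-P\ge\sqrt{2n}+2D$.

If $k\equiv1$, take any unit $\bar u\in W$ and put $\ell(x)=\bar u^T(x-\xi_k)$. This function vanishes on $X_k$ and is kept for the next stage.

If $k\equiv2$, let $\mathcal E$ consist of the symmetric matrices $E$ with range in $W$ for which

$$Q_E(x)=\tfrac12(x-\xi_k)^TE(x-\xi_k)$$

vanishes on $X_{k-1}$. These are at most $n$ linear conditions. Take $\bar u$ from Lemma 3(c).

In both cases, move by $r_k\bar u$. Denote the resulting minimizer by $\xi$, with $\xi=\xi_k$ if Part 1 is skipped.

**Part 2: construction of $U_{k+1}$.** Take orthonormal bases $(v_i)$ of $V_k$ and $(u_j)$ of $U_k$, and put $\alpha=\eta a_k$ and $\beta=\eta^2r_k$. A move by $\alpha v_i$ would lead to a minimizer $\xi+\alpha v_i'$ with $\|v_i'-v_i\|\le3\eta$. Let $\mathcal T$ consist of the symmetric tensors $T$ for which

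$$\psi_T(x)=\tfrac16T(x-\xi,x-\xi,x-\xi)$$

has zero gradient at all the points $\xi+\alpha v_i'$ and on $Y_{k-11}\cup\dots\cup Y_k$. Sets with negative index are empty. By Euler's identity, $\psi_T$ also vanishes at these points. The codimension of $\mathcal T$ is at most $n(12(P+1)+n)\le13n^2$.

Choose $i,j$ by Lemma 3(a). Move by $\alpha v_i$ and then by $\beta u_j$. This defines $f_{k+1}$, whose minimizer is

$$\xi_{k+1}=\xi+\alpha v_i'+\beta u',\qquad \|u'-u_j\|\le3\eta.$$

We have $\|\xi_{k+1}-\xi\|\le2\eta a_k$, and all minimizers in this stage lie within $2a_k$ of $\xi_k$. If Part 1 was performed, then also

$$\|\xi_{k+1}-\xi_k-r_k\bar u\|\le5\eta r_k. \tag{14}$$

Since $T(v_i',v_i',\cdot)=0$ for $T\in\mathcal T$,

$$\frac{\nabla\psi_T(\xi_{k+1})}{\alpha\beta}=T(v_i',u',\cdot)+\frac{\beta}{2\alpha}T(u',u',\cdot).$$

As a map of $T$, this differs from $T(v_i,u_j,\cdot)$ by at most $8\eta$ in operator norm. It therefore has at least

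$$n-\frac{91n^2}{\dim V_k\,\dim U_k}$$

singular values $\ge1/8$. This number is at least $n-D$ if $k\not\equiv3$, and at least $n/2$ if $k\equiv3$. We obtain a subspace $U_{k+1}$ of the dimension required in (H1) such that every unit $u\in U_{k+1}$ has a $T\in\mathcal T$ with

$$\nabla\psi_T(\xi_{k+1})=-r_{k+1}u,\qquad \|T\|\le\frac{8r_{k+1}}{\eta^3a_kr_k}=O(r_k^{0.01}). \tag{15}$$

If $\|x-\xi_{k+1}\|\le\kappa r_k$, then $\|\nabla^2\psi_T(x)\|\le a_k\|T\|$. By the choice of $\kappa$,

$$\|\nabla\psi_T(x)+r_{k+1}u\|\le\eta r_{k+1}\qquad\text{for }\|x-\xi_{k+1}\|\le\kappa r_k. \tag{16}$$

In particular $\nabla\psi_T$ has no zero in this ball, so the ball misses $Y_k$. This proves (H3), and hence (13), for $k+1$.

Put $\varrho=\kappa r_{k-12}/2$ and $\varphi_u(x)=\psi_T(x)\chi((x-\xi_{k+1})/\varrho)$. By (13), its support misses $X_j$ for $j\le k-12$. Its value and gradient vanish on the remaining sets $X_j$, $j\le k$, by the definition of $\mathcal T$. On its support $\|x-\xi\|\le2\varrho$, so its derivatives of order $l\le4$ are $O(\|T\|\varrho^{3-l})$. By (11) and (15),

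$$\|\varphi_u\|_4=O(\|T\|/\varrho)=O(r_k^{0.009}).$$

Thus $\varphi_u$ is $(k+1)$-hidden. Within distance $2a_{k+1}$ of $\xi_{k+1}$, the cutoff equals one and (16) applies. This proves (H1) for $k+1$.

**Part 3: construction of $V_{k+1}$ when $k\equiv2$.** By Lemma 3(c) and (14), the map $E\mapsto E(\xi_{k+1}-\xi_k)$ on $\mathcal E$ has at least $D$ singular values $\ge r_k/(2\sqrt n)$. So there is a $D$-dimensional subspace $V_{k+1}$ such that every unit $v\in V_{k+1}$ has an $E\in\mathcal E$ with

$$E(\xi_{k+1}-\xi_k)=-a_{k+1}v,\qquad \|E\|=O(a_{k+1}/r_k).$$

Let $\ell$ be the function from stage $k-1$. By (14) for that stage, $r_{k-1}/2\le\ell(\xi_{k+1})\le2r_{k-1}$. Define

$$\psi(x)=Q_E(x)\,\ell(x)/\ell(\xi_{k+1}). \tag{17}$$

On $X_k$, both $Q_E$ and $\nabla Q_E$ vanish. On $X_{k-1}$, both $Q_E$ and $\ell$ vanish. Hence $\psi$ and $\nabla\psi$ vanish on both sets.

For $\|x-\xi_{k+1}\|\le2a_{k+1}$, we have $Q_E(x)=O(a_{k+1}r_k)$, and the product rule gives

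$$\|\nabla\psi(x)+a_{k+1}v\|=a_{k+1}\,O\!\left(\frac{a_{k+1}}{r_k}+\frac{r_k}{r_{k-1}}\right)\le\frac\eta2\,a_{k+1}. \tag{18}$$

Now put $\varrho=\kappa r_{k-2}/2$ and $\varphi_v(x)=\psi(x)\chi((x-\xi_{k+1})/\varrho)$. By (13), its support misses $X_j$ for $j\le k-2$. On the support, $\|x-\xi_k\|$ and $|\ell(x)|$ are at most $2\varrho$. As in Part 2, and using (11),

$$\|\varphi_v\|_4=O\!\left(\frac{a_{k+1}}{r_kr_{k-1}r_{k-2}}\right)=O(r_k^{0.0036}). \tag{19}$$

Thus $\varphi_v$ is $(k+1)$-hidden, and (18) proves (H2) for $k+1$. The induction is complete.

The perturbations are summable in $\|\cdot\|_4$. Hence $f_k$ tends to some $f\in\mathcal F$ with the stated constants, and $\xi_k\to x^*$. The function $f$ gives the same answers as $f_k$ on $X_0,\dots,X_{k-1}$, so the method applied to $f$ produces exactly the constructed sets and estimates. By (13), $\|x_k-x^*\|\ge\kappa r_k/2$. Finally, $\ln(1/r_k)$ is at most a constant multiple of $1.98^k$, and $\|x_0-x^*\|\le2\sum_ka_k\le\epsilon$ for small $r_0$. $\square$

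Theorems 1 and 2 together prove (5).

### 4.3 Analytic functions and larger numbers of points

**Theorem 3.** *If $P\le n-5\sqrt n-1100$, then the function in Theorem 2 can be taken real analytic on $\mathbb R^n$.*

*Proof.* We additionally require a $k$-hidden function to be entire and bounded by $2^{-k}$ on the strip $S=\{x\in\mathbb C^n:\|\operatorname{Im}x\|\le1\}$. The limit is then analytic. By Cauchy's estimates, $\|\varphi\|_4=O(\sup_S|\varphi|)$. At stage zero, replace $\chi(w)$ by $e^{-w^Tw}$. Two further changes are needed.

*First change: Part 1.* At a stage $k\equiv0$, consider the symmetric matrices $E$ for which $(x-\xi_k)^TE(x-\xi_k)$ vanishes on $X_{k-9},\dots,X_k$. Apply Lemma 3(b) to a basis of $U_k$, with $N=10n$. Call the resulting vector $\bar u$, and move by $r_k\bar u$. By (14), the map $E\mapsto E(\xi_{k+1}-\xi_k)$ has at least $n-80$ singular values $\ge r_k/4$.

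At the next stage, where $k\equiv1$, require these quadratic forms to vanish also on $X_k\cup\{\xi_k\}$. At least $n-P-81>D$ singular values $\ge r_{k-1}/4$ remain. Since $\dim U_k\ge n-D$, there are a unit $\bar u\in U_k$ and an admissible $E$ with $E(\xi_k-\xi_{k-1})=\bar u$ and $\|E\|\le4/r_{k-1}$. Move by $r_k\bar u$, and use

$$\ell(x)=\tfrac12(x-\xi_{k-1})^TE(x-\xi_{k-1})=\bar u^T(x-\xi_k)+O(\|x-\xi_k\|^2/r_{k-1}).$$

This function vanishes on $X_{k-10},\dots,X_k$. Within distance $2r_k$ of $\xi_k$, its gradient is $\bar u+O(r_k/r_{k-1})$. The local estimates for $\ell$ in Part 3, including (18), therefore remain valid.

At a stage $k\equiv2$, require $Q_E$ to vanish on $X_{k-11},\dots,X_{k-1}$. Lemma 3(c) applies with $N=11n$, since $\sqrt{22}<5$. The polynomial (17) now has degree at most four and vanishes with its gradient on $X_{k-11},\dots,X_k$. Its coefficients about $\xi_{k+1}$ are $O(a_{k+1}/(r_kr_{k-1}r_{k-2}))$.

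*Second change: the cutoffs.* At each stage $j$, fix one pair $u,T$ from (15) and put $\pi_j=-u^T\nabla\psi_T/r_{j+1}$. This quadratic vanishes on $X_j$. By (13) and (16), $|\pi_j(\xi_i)-1|\le\eta$ for $i>j$. Its coefficients about $\xi_i$ are $O(r_j^{-2})$. At stage $k$, replace both cutoffs by

$$\omega(x)=e^{-w^Tw}\prod_{0\le j\le k-12}\left(\frac{\pi_j(x)}{\pi_j(\xi_{k+1})}\right)^2,\qquad w=x-\xi_{k+1}.$$

Then $\omega(\xi_{k+1})=1$, and $\omega$ and $\nabla\omega$ vanish on $X_j$ for $j\le k-12$. On $S$ we have $|e^{-w^Tw}|\le e^{2-\|w\|^2}$. The inequality $(1+t)^de^{-t^2}\le e^{d^2/4}$ for $t\ge0$, together with (11), gives

$$\sup_S\,(1+\|w\|)^4|\omega|\le e^{O((k+1)^2)}\prod_{j\le k-12}r_j^{-4}\le r_k^{-0.003}. \tag{20}$$

Let $\psi$ be the polynomial from Part 2 or Part 3, and let $r$ be its scale, $r_{k+1}$ or $a_{k+1}$ respectively. Its coefficients are $O(r_k^{0.0036})$. Hence $\sup_S|\psi\omega|=O(r_k^{0.0006})$, and $\psi\omega$ is $(k+1)$-hidden.

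It remains to check (12) on the ball $\|x-\xi_{k+1}\|\le2a_{k+1}$. There $\psi$ satisfies (12) with $\eta/2$ in place of $\eta$, by (18) or by the Hessian bound preceding (16). Also $\psi=O(a_kr)$ on this ball, by Euler's identity in Part 2 and the bound on $Q_E$ in Part 3. By (20) and Cauchy's estimates, $\nabla\omega=O(r_k^{-0.003})$ on $\mathbb R^n$. Therefore

$$\|\nabla(\psi\omega)-\nabla\psi\|=O(a_kr_k^{-0.003}r)\le\eta r/2.$$

The rest of the proof is unchanged. $\square$

**Theorem 4.** *Let $J\ge1$ be an integer with $J(P+1)+n\le n^2/56$. Then no $P$-point method has order greater than $2+2^{1-J}$ on $\mathcal F$.*

*Proof.* Put $\gamma=2^{1-J}$, and replace (10) by $a_k=r_k$ and $r_{k+1}=r_k^{2+\gamma}$. Use only Part 2 of the proof of Theorem 2, with $V_k=U_k$ and with the last $J$ sets $Y_j$ in place of the last twelve.

The codimension of $\mathcal T$ is at most $n^3/56$. By Lemma 3(a), $\dim U_k\ge n/2$ implies $\dim U_{k+1}\ge n/2$. We have $\|T\|=O(r_k^\gamma)$, and the cutoff radius is $\kappa r_{k-J}/2\ge\kappa r_k^{\gamma/2}/2$. Hence $\|\varphi_u\|_4=O(r_k^{\gamma/2})$, and the induction goes through. It gives $\|x_k-x^*\|\ge\kappa r_k/2$ for all $k$. $\square$

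## 5 Conclusion

For deterministic methods on the strongly convex class $\mathcal F$, local quadratic convergence costs $n-\sqrt{2n}+O(1)$ simultaneous evaluations per iteration. The modified secant equation of [14, 15] attains this count. So does a variant that uses only gradients, and function values therefore save at most a bounded number of evaluations. Increasing $P$ beyond the threshold leaves the best order at $2+o(1)$ as long as $P=o(n^2)$.

These results concern evaluation counts in exact arithmetic, and we make no claim about running time or rounding errors. The constant $1100$ has not been optimized. The exact values of $P_F(n)$ and $P_G(n)$, the sharp coefficient of $\sqrt n$ for analytic functions, and the case of randomized methods are not settled here.
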